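# Are Two Types Enough? Pairwise Certificates for the Opportunity–Risk Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player with an untrusted belief about an opponent's type must trade missed opportunity against risk. Existing lower bounds for this tradeoff exhibit two types that call for different responses, as in matching pennies. We ask whether this is the only obstacle: if a tradeoff is attainable against each pair of types, is it nearly attainable against all of them?

For one opponent and a convex hypothesis set, it is. The opportunity guarantee is preserved exactly, and the risk grows by a factor of at most $\log_2\log_2 a+O(1)$, where $a$ is the number of the player's actions. Known results on approximate convexity give only $\log_2 a+O(1)$. We determine the worst-case factor at every point of the tradeoff, up to an additive constant. The same law holds in discounted stochastic games with history-dependent types, with no dependence on the discount factor or the number of states. It fails for stationary types, and for $n\ge2$ independent opponents the factor becomes $\Theta_n(a^{n-1})$.

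## 1 Introduction

> "*It takes two to make a quarrel.*" — English proverb

Li, Handina, Ren and Wierman [1] study a player who receives a possibly incorrect belief about the opponent's type. They measure a strategy by two payoff gaps. The *missed opportunity* is the gap when the belief is correct, and the *risk* is the gap when it is arbitrary.

All their impossibility results rest on two types. A strategy that exploits the first is shown to do badly against the second. Their two measures of a hypothesis set, the diameter and the type intensity, are likewise maxima over pairs. This suffices when one may design the payoff matrix. In a given game, however, every pair of types might be easy to hedge while the whole hypothesis set is not. We therefore ask:

> *How much of a game's opportunity–risk tradeoff can be seen from pairs of types?*

**Contributions.** Let the player have $a$ actions and the opponent $b$, and put $m=\min\{b,\lceil\log_2a\rceil\}$. Suppose missed opportunity $\beta$ and risk $\delta$ are attainable against each pair of types in a convex hypothesis set. We show that missed opportunity $\beta$ and risk

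$$\frac{\log_2 m}{c}+O(\delta),\qquad\text{where } 2^{-c\beta}+2^{-c\delta}=1,$$

are attainable against the whole set (Theorem 3.1). Only the $O(\delta)$ term can be improved (Theorem 3.2). We prove the same formula for stochastic games with history-dependent types (Theorem 4.1), so the risk that pairs overlook does not accumulate over time.

The table summarizes our results for the ratio of the least attainable risk to its best two-type lower bound.

| Setting | Largest ratio |
|---|---|
| Normal form, one opponent | $\log_2m+O(1)$ |
| Stochastic, history-dependent types | $\log_2m+O(1)$, uniformly in the discount factor and state space |
| Normal form, $n\ge2$ opponents | between $(a/2)^{n-1}$ and $(3n+1)\lceil a/2\rceil^{n-1}$ |
| Stochastic, convex set of stationary types | unbounded, already for $a=b=3$ |

## 2 Related Work

**Safe Exploitation.** Compromises between a best response and a minimax rule go back to Hodges and Lehmann [2], and appear in games in [3, 4]. We take the definitions of opportunity and risk from [1] but use none of its theorems. The bounds there concern the worst payoff matrix in a class. Ours compare each game with its own two-type restrictions.

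**Small Certificates.** A convex minimax problem in dimension $d$ is determined by $d+1$ scenarios; see Anderson and Zachary [5]. Here this gives certificates with about $a$ types. Two-point or one-dimensional subproblems are known to suffice for estimating linear functionals [6] and for certain binary decisions [7].

**Approximate Convexity.** The closest results concern the Hyers–Ulam theorem [8] and Whitney constants [10, 11]. They bound general Jensen gaps by two-point Jensen gaps, losing a logarithm of the dimension. Dilworth, Howard and Roberts [9] found the best constant, and their extremal function is an optimal code length. Applied to the best-response payoff, their theorem bounds the ratio above by $\log_2\min\{a,b\}+O(1)$.

Our coding lemma and our lower-bound game build on that idea. The constant $c$ is Shannon's capacity for two symbols of durations $\beta$ and $\delta$ [12], and our merging step resembles Vovk's aggregation [13]. The new ingredient in Theorem 3.1 is a covering and sampling argument that replaces $a$ by $\log_2a$. Theorem 3.3 is similar in spirit to separations between product and non-product distributions in communication complexity [14].

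**Regret in Stochastic Games.** Rigter, Lacerda and Hawes [15] give dynamic programming methods for minimax regret in uncertain MDPs. Hunter, Pérez and Raskin [16] analyze regret in discounted graph games through cooperative and antagonistic continuation values, which we also use. We know of no earlier horizon-free comparison with two-type bounds.

## 3 Pairs of Types in Normal-Form Bayesian Games

### 3.1 Problem Setting and Pairwise Attainability

Let $\mathsf P_k$ be the probability simplex on $[k]=\{1,\dots,k\}$, with vertices $e_i$. Player 1 has a payoff matrix $A\in\mathbb R^{a\times b}$ with $a\ge2$. The hypothesis set $\Theta\subseteq\mathsf P_b$ is nonempty, compact and convex. Write

$$V(y)=\max_i(Ay)_i,\qquad R(x,y)=V(y)-x^\top Ay.$$

We identify a belief with its mean $y\in\Theta$. A strategy $\pi:\Theta\to\mathsf P_a$ has payoff gap

$$\Delta(\varepsilon;\pi)=\sup\{R(\pi(y),y^\star):\ y,y^\star\in\Theta,\ \|y-y^\star\|_1\le\varepsilon\}.$$

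Its missed opportunity is $\Delta(0;\pi)$ and its risk is $\sup_\varepsilon\Delta(\varepsilon;\pi)$.

**Definition 1.** Let $0<\beta\le\delta$. The point $(\beta,\delta)$ is *attainable* if some strategy has missed opportunity at most $\beta$ and risk at most $\delta$. It is *pairwise attainable* if this holds on every two-type subset of $\Theta$. Equivalently, for all $y,z\in\Theta$ there is $x\in\mathsf P_a$ with

$$R(x,y)\le\beta,\qquad R(x,z)\le\delta. \tag{1}$$

The least attainable risk and its best two-type lower bound are

$$\delta^\star=\min_x\max_{y}R(x,y),\qquad \omega=\max_{y,z}\min_x\max\{R(x,y),R(x,z)\}.$$

Throughout, $c>0$ solves $2^{-c\beta}+2^{-c\delta}=1$, and

$$m=\min\{b,\lceil\log_2a\rceil\},\qquad\Lambda=\frac{\log_2m}{c}.$$

By the AM–GM inequality, $1/c\le(\beta+\delta)/2$, with equality when $\beta=\delta$.

### 3.2 Motivating Example: An Ambush

Player 1 takes one of three roads and loses $1$ if the opponent waits on it. Suppose first that the only types are the three pure strategies. Any two of them leave a road free, so $\omega=0$, whereas $\delta^\star=1/3$.

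Now pass to the convex hull. This never changes $\delta^\star$, since $R(x,\cdot)$ is convex. The types $(1,0,0)$ and $(0,\frac12,\frac12)$ give gaps $x_1$ and $(1-x_1)/2$, so $\omega=1/3$. Convexity is therefore needed, and in this example it makes the two-type bound exact.

### 3.3 How Much Pairs Certify

**Theorem 3.1 (NFG Existence).** *If $(\beta,\delta)$ is pairwise attainable, then $\delta^\star\le\Lambda+21\delta$, and $(\beta,\Lambda+22\delta)$ is attainable.*

The proof, in Appendix A, starts by showing that any two mixed actions can be merged into a third. Against every type, the merged action is within $\beta$ of the first and within $\delta$ of the second. Our strategy merges a best response to the belief with an action attaining $\delta^\star$.

The main task is to bound $\delta^\star$. Merging all $a$ actions costs about $(\log_2a)/c$. We show that it suffices to pay for only $\lceil\log_2a\rceil$ sampled types.

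**Theorem 3.2 (NFG Impossibility).** *Let $a\ge4$, $b\ge1$, $0<\beta\le\delta$ and $\Theta=\mathsf P_b$. There is $A\in\mathbb R^{a\times b}$ for which $(\beta,\delta)$ is pairwise attainable but every strategy has risk at least $\Lambda-4\delta$.*

These results also determine the optimal payoff gap at every error level, up to a doubly logarithmic factor. Define

$$J(\varepsilon)=\max\Big\{\tfrac{V(y)+V(z)}2-V\big(\tfrac{y+z}2\big):\ y,z\in\Theta,\ \|y-z\|_1\le2\varepsilon\Big\}.$$

When $\Theta$ is a polytope, this is the largest value of $a^2$ linear programs, one for each choice of responses to $y$ and $z$.

**Corollary 3.1.** *For $a\ge4$ and $b\geq 2$, the supremum of $\delta^\star/\omega$ over $a\times b$ games with $\omega>0$ lies between $\log_2m-4$ and $\log_2m+21$. In every game and for every $\varepsilon\ge0$,*

$$J(\varepsilon)\le\inf_\pi\Delta(\varepsilon;\pi)\le2(\log_2m+21)\,J(\varepsilon).$$

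Theorem 3.2 and the corollary are proved in Appendix B.

Now let $n\ge2$ opponents randomize independently. A type is a profile $y=(y^1,\dots,y^n)\in\prod_l\Theta(l)$, with each $\Theta(l)$ compact and convex. Payoffs are affine in each $y^l$ separately, and Definition 1 carries over.

**Theorem 3.3 (Several Opponents).** *We have $\delta^\star\le(3n+1)\lceil a/2\rceil^{n-1}\omega$. If $(\beta,\delta)$ is pairwise attainable, then $(\beta,(3n+1)a^{n-1}\delta)$ is attainable. Conversely, some game with $\Theta(l)=\mathsf P_a$ for all $l$ has $\delta^\star>0$ and $\delta^\star\ge(a/2)^{n-1}\omega$.*

A second opponent thus raises the ratio from order $\log\log a$ to order $a$. The proof is in Appendix C.

## 4 Pairs of Types in Stochastic Bayesian Games

### 4.1 Preliminaries

Consider one opponent, a finite state set $\mathcal S$, and action sets $[a]$ and $[b]$. Rewards are $r(s,i,j)$, transitions are $p(s'\mid s,i,j)$, and the discount factor is $\gamma\in(0,1)$. Both players observe the history $h_t=(s_0,i_0,j_0,\dots,s_t)$.

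A *policy* $\phi$ maps histories to $\mathsf P_a$, and a *type* $\theta$ maps histories to $\mathsf P_b$. Let $V^{\phi,\theta}(s)$ be the expected discounted payoff from $s$, and put

$$V^\theta(s)=\max_\phi V^{\phi,\theta}(s),\qquad R_s(\phi,\theta)=V^\theta(s)-V^{\phi,\theta}(s).$$

As in [1], we take the worst initial state, so $R=\max_sR_s$. A strategy assigns a policy to each believed type. Attainability, $\delta^\star$ and $\omega$ are defined as before, with policies in place of mixed actions.

**Definition 2.** Given nonempty compact convex sets $\Theta_s\subseteq\mathsf P_b$, the *adaptive hypothesis set* consists of all types with $\theta(h)\in\Theta_s$ whenever $h$ ends in $s$.

Taking $\Theta_s=\mathsf P_b$ allows every opponent. Taking $\ell_1$-balls around a predicted stationary strategy gives the error model of [1], except that deviations may depend on the history.

### 4.2 A Horizon-Free Law

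**Theorem 4.1 (SBG Existence).** *For every stochastic game and adaptive hypothesis set, if $(\beta,\delta)$ is pairwise attainable, then $(\beta,\Lambda+98\delta)$ is attainable.*

The bound is tight up to $O(\delta)$ for every $\gamma$: play the game of Theorem 3.2 once and then absorb with reward zero.

Adding up one-round bounds would lose a factor $1/(1-\gamma)$. The proof in Appendix D avoids this by dividing the states into two kinds. At a *closed* state, Player 1 can hedge once and play safely forever after. At an *open* state, a single action is nearly optimal against all types. If the small losses at open states could accumulate, two types would already reveal it: the type causing the losses, and a copy that repays them just as they become large.

For stationary types the conclusion fails.

**Theorem 4.2 (SBG Impossibility).** *Fix $\gamma\in(0,1)$. There are games with $\delta^\star>0$ of each of the following kinds.*

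1. *For any $a\ge2$: $b=a$, $|\mathcal S|=a+2$, the hypothesis set contains exactly the stationary types, and $\delta^\star\ge(a/2)\,\omega$.*
2. *For any $n\ge2$: $a=b=3$, $|\mathcal S|=3n-1$, the types are the constant maps $\theta\equiv y\in\mathsf P_3$, and $\delta^\star\ge(3/2)^{n-1}\omega$.*

The reason is that one stationary opponent, acting at different states, can simulate several independent opponents (Appendix E).

## 5 Case Studies

**Two Actions.** When $a=2$, pairs determine the tradeoff exactly. Fix a belief $y$. The sets $\{x:R(x,y)\le\beta\}$ and $\{x:R(x,z)\le\delta\}$, for $z\in\Theta$, are compact intervals. By (1) any two of them meet, so they have a common point. This explains why two types sufficed for matching pennies in [1].

**Security Game.** A defender distributes at most $d$ patrols over $d$ sites. It earns $\log_2(1+k/2)$ if the poacher picks a site with $k$ patrols. The calculation in Appendix B, with $\beta=\delta=1$, shows that any two poacher strategies can be hedged with risk at most $1$. Against all poachers the least risk is $\log_2\frac{d+2}3$, attained by one patrol per site.

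## 6 Concluding Remarks

Against one opponent with a convex hypothesis set, two types account for the opportunity–risk tradeoff of every normal-form game up to a sharp doubly logarithmic factor. A long horizon does not change this when types may react to history. Independent opponents and stationary types do.

**Limitations and Future Directions.** Our additive constants are not optimized, and they exceed $\log_2m$ in games of practical size. Theorem 4.1 uses history-dependent types and policies, whereas the theory in [1] is stationary. For the set of all stationary types we prove only the lower bound $a/2$. We do not know whether the ratio there is bounded in terms of $a$ alone.

## Appendix A: Proof of Theorem 3.1

Assume that $(\beta,\delta)$ is pairwise attainable.

**Lemma 1 (Merging).** *For all $x,x'\in\mathsf P_a$ there is $x''\in\mathsf P_a$ such that*

$$R(x'',y)\le\min\{R(x,y)+\beta,\ R(x',y)+\delta\}\quad\text{for all }y\in\Theta.$$

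*Proof.* For $t\in[0,1]$ and $y,z\in\Theta$, consider the affine function

$$u\mapsto t\big[(x-u)^\top Ay-\beta\big]+(1-t)\big[(x'-u)^\top Az-\delta\big]$$

on $\mathsf P_a$. These functions form the convex hull of two compact convex sets, hence a compact convex set. Each is nonpositive at the action that (1) supplies for $(y,z)$. By the minimax theorem, all are nonpositive at a single point $x''$. Take $t=1$ and $t=0$. ∎

Give the letter 0 cost $\beta$ and the letter 1 cost $\delta$. The cost of a word is the sum of the costs of its letters.

**Lemma 2 (Coding).** *Let mixed actions $x_w$ be indexed by a finite prefix-free set of binary words. Then some $x$ satisfies $R(x,y)\le R(x_w,y)+\mathrm{cost}(w)$ for all $w$ and $y$. In particular, for any $k$ types, some $x$ has gap at most $(\log_2k)/c+\delta$ against each of them.*

*Proof.* Apply Lemma 1 along the code tree, from the leaves to the root. A node with one child inherits that child's action.

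For the second claim, start from the empty word. Repeatedly replace any word of cost less than $(\log_2k)/c$ by its two one-letter extensions. This terminates because $\beta>0$, and it preserves $\sum_w2^{-c\,\mathrm{cost}(w)}=1$. Each final term is at most $1/k$, so there are at least $k$ words, each of cost at most $(\log_2k)/c+\delta$. Assign best responses to the $k$ types to distinct words. ∎

**Bounding $\delta^\star$.** Rescale payoffs so that $\delta=1$. Write $L=\delta^\star$, and let $x^\star$ attain it. By the minimax theorem there is a finitely supported prior $q$ on $\Theta$ with

$$\mathbb E_{Y\sim q}R(x,Y)\ge L\quad\text{for all }x. \tag{2}$$

*Case $m=b$.* Maximize $\mathbb E\,V(Y)$ over priors carried by the support of $q$ and having the same mean. This linear program has $b$ equality constraints, since the mean also fixes the total mass. It therefore has an optimal solution with at most $b$ atoms, which still satisfies (2). Lemma 2 gives $L\le\Lambda+1$.

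*Case $m=\lceil\log_2a\rceil$.* We proceed in three steps.

**Step 1: covering.** For $i\in[a]$ and integers $\ell\ge1$, let

$$E_{i,\ell}=\{y\in\Theta:R(e_i,y)<L-3\ell\}.$$

Only finitely many of these sets are nonempty. For each $\ell$, start from $I_\ell=\emptyset$ and write $U_\ell=\bigcup_{i\in I_\ell}E_{i,\ell}$. While some $i$ has $q(E_{i,\ell}\setminus U_\ell)>2^{-\ell}$, add it to $I_\ell$. At termination,

$$|I_\ell|\le2^\ell,\qquad q(E_{i,\ell}\setminus U_\ell)\le2^{-\ell}\quad\text{for all }i. \tag{3}$$

Let $N(y)$ be the largest $\ell$ with $y\in U_\ell$, or $0$ if there is none.

Assign $x^\star$ the word $0$. Assign the actions in $I_\ell$ distinct words $1^\ell0w$, with $w$ of length $\ell$. This code is prefix-free, and each letter costs at most $1$. Lemma 2 gives an $x$ whose gap is at most $L+1$ everywhere, and at most $(L-3\ell)+(2\ell+1)$ on $U_\ell$. Thus $R(x,y)\le L+1-N(y)$, and (2) yields

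$$\mathbb E_qN\le1. \tag{4}$$

**Step 2: the uncovered part has light tails.** Let $M_i(y)$ be the largest $\ell$ with $y\in E_{i,\ell}$, or $0$ if there is none. Put $Z_i=M_i\mathbf 1\{M_i>N\}$. Then

$$R(e_i,y)\ge L-3(1+M_i(y))\ge L-3\big(1+N(y)+Z_i(y)\big). \tag{5}$$

For $\ell\ge1$ we have $\{Z_i=\ell\}\subseteq E_{i,\ell}\setminus U_\ell$. By (3),

$$\mathbb E_q2^{Z_i/2}\le1+\sum_{\ell\ge1}2^{-\ell}(2^{\ell/2}-1)=1+\sqrt2<2^{4/3}.$$

**Step 3: sampling.** Draw $Y_1,\dots,Y_m$ independently from $q$. Jensen's inequality and $\log_2a\le m$ give

$$\mathbb E\max_i\sum_{k=1}^mZ_i(Y_k)\le2\log_2\sum_i\big(\mathbb E_q2^{Z_i/2}\big)^m\le\frac{14m}3.$$

Together with (4) and (5), this shows that

$$\mathbb E\min_i\frac1m\sum_{k=1}^mR(e_i,Y_k)\ge L-20.$$

On the other hand, for every sample, Lemma 2 gives a mixed action with gap at most $\Lambda+1$ against each $Y_k$. Some pure action then has average gap at most $\Lambda+1$ on the sample. Hence $L\le\Lambda+21$.

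**The strategy.** Given a belief $y$, apply Lemma 1 to a best response to $y$ and to $x^\star$. Let $\pi(y)$ be the result. In the original units, its gap is at most $\beta$ against $y$, and at most $\delta^\star+\delta\le\Lambda+22\delta$ against every type. ∎

## Appendix B: Proofs of Theorem 3.2 and Corollary 3.1

**Theorem 3.2.** Let $d=\min\{b,\lfloor\frac12\log_2a\rfloor\}$. Since $a\ge4$, we have $d\ge m/4$. Put $u=2^{-c\beta}$ and $v=2^{-c\delta}$, so that $u+v=1$ and $v\le u$.

The columns are the sites $j\in[d]$. The rows are the vectors $k\in\mathbb Z_{\ge0}^d$ with $\sum_jk_j\le d$, and

$$A_{kj}=\frac1c\log_2(1+vk_j).$$

There are $\binom{2d}d\le4^d\le a$ rows. Duplicating rows and columns brings the size to $a\times b$ without affecting the claims.

Let rows $k$ and $k'$ be best responses to $y$ and $z$. Then $k''_j=\lfloor uk_j\rfloor+\lfloor vk'_j\rfloor$ defines a row, and

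$$1+vk''_j\ge u(1+vk_j),\qquad 1+vk''_j\ge u+v^2k'_j\ge v(1+vk'_j).$$

So $A_{k''j}\ge\max\{A_{kj}-\beta,\ A_{k'j}-\delta\}$ for every $j$, which proves (1).

For each site, $V(e_j)=\frac1c\log_2(1+vd)\ge\frac{\log_2d}c-\delta$. By concavity, every row has average payoff over the $d$ sites at most $\frac1c\log_2(1+v)$. This is at most $\beta$, because $u(1+v)=1-v^2\le1$. Averaging the gap over the sites gives

$$\delta^\star\ge\frac{\log_2d}c-\beta-\delta\ge\Lambda-\frac2c-2\delta\ge\Lambda-4\delta.\qquad∎$$

**Corollary 3.1.** The first claim is the case $\beta=\delta$ of Theorems 3.1 and 3.2. Letting $\delta\downarrow0$ shows that $\delta^\star\le(\log_2m+21)\omega$ also holds when $\omega=0$.

For the lower bound on $\Delta$, let $y,z$ attain $J(\varepsilon)$ and take their midpoint as the belief. Every mixed action has average gap at least $J(\varepsilon)$ against $y$ and $z$.

For the upper bound, fix a belief and let $K$ be the convex set of types within distance $\varepsilon$ of it. For $y,z\in K$, the minimax theorem gives

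$$\min_x\max\{R(x,y),R(x,z)\}=\max_{t\in[0,1]}f(t),$$

where $f(t)=tV(y)+(1-t)V(z)-V(ty+(1-t)z)$. Since $f$ is concave and nonnegative,

$$f(t)\le f(t)+f(1-t)\le2f(1/2)\le2J(\varepsilon).$$

So $\omega\le2J(\varepsilon)$ for the hypothesis set $K$, and we apply the bound on $\delta^\star$ to $K$. ∎

## Appendix C: Proof of Theorem 3.3

**Upper bounds.** Suppose profiles $y,z$ differ for only one opponent. Payoffs are then affine along the segment between them, so the definition of $\omega$ gives

$$tV(y)+(1-t)V(z)\le V(ty+(1-t)z)+\omega.$$

For arbitrary $y,z$, let $v=ty+(1-t)z$. Let $Y^l$ equal $y^l$ with probability $t$ and $z^l$ otherwise, independently over $l$. Applying the last inequality to one opponent at a time gives $\mathbb EV(Y)\le V(v)+n\omega$. Every action has the same expected payoff against $Y$ as against $v$. Since $R\ge0$,

$$t^nR(x,y)+(1-t)^nR(x,z)\le\mathbb ER(x,Y)\le R(x,v)+n\omega\quad\text{for all }x. \tag{6}$$

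**Lemma 3.** *Given profiles $y_1,\dots,y_k$ and positive weights $q_j$ with sum $Q$, there is a profile $v$ such that, for all $x$,*

$$\sum_jq_jR(x,y_j)\le Qk^{n-1}\big(R(x,v)+3n\omega\big).$$

*Proof.* The case $k=1$ is trivial. Otherwise, split the profiles into groups of sizes $k_1,k_2\le2k/3$, with total weights $Q_1,Q_2$. Induction gives profiles $v_1,v_2$. Put

$$w_1=Q_1k_1^{n-1},\qquad w_2=Q_2k_2^{n-1},\qquad w=(w_1^{1/n}+w_2^{1/n})^n.$$

Hölder's inequality gives $w\le Qk^{n-1}$. Since $n\ge2$, we also have $w_1+w_2\le\frac23Qk^{n-1}$. Apply (6) to $v_1,v_2$ with $t=(w_1/w)^{1/n}$. Then

$$\sum_jq_jR(x,y_j)\le w\big(R(x,v)+n\omega\big)+3n\omega(w_1+w_2)\le Qk^{n-1}\big(R(x,v)+3n\omega\big).\qquad∎$$

Let $X\subseteq\mathsf P_a$ be nonempty, compact and convex. By Helly's theorem and the minimax theorem, $\min_{x\in X}\max_yR(x,y)$ is the supremum of $\min_{x\in X}\mathbb E_qR(x,Y)$ over priors $q$ with at most $a$ atoms.

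For the first bound, take $X=\mathsf P_a$. Split the atoms into at most two groups of size at most $\lceil a/2\rceil$, and apply Lemma 3 to each. Choose $x$ with gap at most $\omega$ against the resulting profiles.

For the second bound, fix a belief $y$ and take $X=\{x:R(x,y)\le\beta\}$. Apply Lemma 3 to all the atoms, and then apply (1) to $(y,v)$. Since $\omega\le\delta$, the risk is at most $(3n+1)a^{n-1}\delta$.

**Lower bound.** Player 1 takes one of $a$ roads and loses $1$ if all $n$ opponents wait on it. Road $i$ thus has payoff $-\prod_ly^l_i$. Against the profile $(e_i,\dots,e_i)$ the gap is $x_i$, so $\delta^\star\ge1/a$.

Write $\bar y=\frac1n\sum_ly^l$. Since $V\le0$, the AM–GM inequality gives $R(e_i,y)\le\bar y_i^{\,n}$. For any $y,z$ and $t\in[0,1]$,

$$\sum_i\big(tR(e_i,y)+(1-t)R(e_i,z)\big)^{1/n}\le\sum_i\big(t^{1/n}\bar y_i+(1-t)^{1/n}\bar z_i\big)\le2^{1-1/n}.$$

Some road therefore has $tR(e_i,y)+(1-t)R(e_i,z)\le2^{n-1}/a^n$. By the minimax theorem, $\omega\le2^{n-1}/a^n$. ∎

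## Appendix D: Proof of Theorem 4.1

Rescale so that $\delta=1$. We interpret discounting as independent termination, with probability $1-\gamma$, after each round.

Let $V^\theta(h)$ be the optimal continuation payoff after $h$. Let $Q^\theta(h,i)$ be the optimal continuation payoff when the next action is $i$. Put $g^\theta(h,i)=V^\theta(h)-Q^\theta(h,i)\ge0$. The continuation of a type after any history is again a type. We use three standard facts.

**(F1)** The Bellman equation telescopes to $R_s(\phi,\theta)=\mathbb E\sum_tg^\theta(h_t,i_t)$, summed over the rounds played. In particular, consider the policy that (1) supplies for $(\theta,\theta')$. Its first mixed action $x$ at $s$ satisfies

$$\sum_ix_ig^\theta(s,i)\le\beta,\qquad\sum_ix_ig^{\theta'}(s,i)\le1.$$

**(F2)** The hypothesis set is compact and connected in the product topology, and $V^\theta(s)$ is continuous in $\theta$. Its range is therefore an interval $[\underline V(s),\overline V(s)]$. Define

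$$\underline A_s(i,j)=r(s,i,j)+\gamma\sum_{s'}p(s'\mid s,i,j)\underline V(s'),$$

and define $\overline A_s$ likewise. If $h$ ends in $s$ and $y=\theta(h)$, then

$$(\underline A_sy)_i\le Q^\theta(h,i)\le(\overline A_sy)_i.$$

Continuations after distinct outcomes of a round can be chosen independently. Hence every value in this interval can be obtained by changing $\theta$ only on histories that extend $(h,i)$.

**(F3)** Some *safe policy* earns at least $\underline V(s)$ from each $s$ against every type. This is Shapley's theorem [17]. Its contraction proof applies unchanged when the opponent's mixed actions are restricted to the compact convex sets $\Theta_s$.

### Part I: Open and Closed States

Call $s$ *open* if there are $y\in\Theta_s$ and an action $i_s$ with

$$(\overline A_sy)_{i_s}>\max_k(\underline A_sy)_k+48. \tag{7}$$

Fix one such $i_s$ for each open state. Call the other states *closed*.

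**Lemma 4.** *From a closed state, some policy has gap at most $\Lambda+69$ against every type.*

*Proof.* By (F2), each vector $\underline A_sy$ with $y\in\Theta_s$ equals $Q^\theta(s,\cdot)$ for some type. By (F1), $(\beta,1)$ is therefore pairwise attainable in the matrix game $(\underline A_s,\Theta_s)$. Theorem 3.1 gives a mixed action $x$ with gap at most $\Lambda+21$ in that game.

Play $x$ and then the safe policy. Against a type with first move $y$, this earns at least

$$x^\top\underline A_sy\ge\max_k(\underline A_sy)_k-\Lambda-21\ge\max_k(\overline A_sy)_k-\Lambda-69\ge V^\theta(s)-\Lambda-69.\qquad∎$$

**Lemma 5.** *If $s$ is open, then $\overline V(s)-\underline V(s)\ge48$. Moreover, $g^\theta(h,i_s)\le2$ for every type $\theta$ and every history $h$ ending in $s$.*

*Proof.* With $y$ as in (7), (F2) gives $\overline V(s)\ge(\overline A_sy)_{i_s}$ and $\underline V(s)\le\max_k(\underline A_sy)_k$. This proves the first claim.

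For the second, choose a type with first move $y$ that makes $Q(s,i_s)$ maximal and every other $Q(s,k)$ minimal. Against it, each action $k\ne i_s$ has $g>48$. Pair this type with the continuation of $\theta$ after $h$. Then (F1) gives $x$ with $x_{i_s}\ge47/48$ and $x_{i_s}g^\theta(h,i_s)\le1$. ∎

Let $\bar\phi$ play $i_s$ as long as the state $s$ is open, and switch to the policy of Lemma 4 at the first closed state. Let $T$ be the number of rounds played before this switch or termination. Write $g_t=g^\theta(h_t,i_{s_t})$ for $t<T$.

### Part II: Losses at Open States Do Not Accumulate

**Lemma 6.** *Under $\bar\phi$, for every type and initial state, $\mathbb E\sum_{t<T}g_t\le28$.*

*Proof.* Fix $\theta$ and the initial state $s_0$. Call a round $t<T$ *persistent* if $\Pr(T>t+1\mid h_t)\ge1/2$. Any other round is the last one before $T$ with conditional probability above $1/2$. So the expected number of non-persistent rounds is at most $2$. By Lemma 5, they contribute at most $4$.

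Let $G_t$ be the sum of $g_u$ over persistent rounds $u\le t$. It is a function of $h_t$. Call $h_t$, with $t<T$, a *trigger* if $t$ is the first time that $G_t\ge4$. At a trigger, $G_t\le6$, the round is persistent, and $g_t>0$. No trigger extends another. Let $\rho$ be the probability that $\bar\phi$ reaches a trigger. We show that $\rho\le3/4$.

*A second type.* Let $h$ be a trigger ending in $s$, and put $y=\theta(h)$ and $i=i_s$. With probability at least $1/2$, play continues to an open state. So Lemma 5 gives

$$(\overline A_sy)_i-(\underline A_sy)_i\ge24.$$

Since $g^\theta(h,i)>0$, some $k\ne i$ has $Q^\theta(h,k)>Q^\theta(h,i)$. By (F2), we may lower $Q(h,i)$ to $(\underline A_sy)_i$ without changing $Q(h,k)$. Applying Lemma 5 to that modified type shows that

$$Q^\theta(h,i)<Q^\theta(h,k)\le(\underline A_sy)_i+2\le(\overline A_sy)_i-22.$$

By (F2) again, there is a type $\theta^+$ with $Q^{\theta^+}(h,i_s)=Q^\theta(h,i_s)+22$ at every trigger. It agrees with $\theta$ except after $i_s$ has been played at a trigger.

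*Comparing the two types.* For a policy $\psi$, let $P(\psi)$ be the probability of reaching a trigger and playing $i_s$ there. This probability is the same under $\theta$ and $\theta^+$. By (F1),

$$R_{s_0}(\psi,\theta)\ge4P(\psi). \tag{8}$$

With optimal continuation, this event is worth exactly $22$ more under $\theta^+$ than under $\theta$. Outside it, the two types act identically. Hence

$$V^{\psi,\theta^+}(s_0)\le V^\theta(s_0)+22P(\psi). \tag{9}$$

Now follow $\bar\phi$ until a trigger round has been played or time $T$ is reached, and then play optimally against the type at hand. Against $\theta$, (F1) bounds the gap by $6+4=10$. Against $\theta^+$, the payoff is larger by $22\rho$. Thus

$$V^{\theta^+}(s_0)\ge V^\theta(s_0)-10+22\rho. \tag{10}$$

Pairwise attainability gives a policy $\psi$ with gap at most $1$ against both types. By (8), $P(\psi)\le1/4$. By (9) and (10), $1\ge22(\rho-\frac14)-10$, so $\rho\le3/4$.

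*Restarting.* Let $\Gamma$ be the supremum, over types and initial states, of the expected sum of $g_t$ over persistent rounds. It is finite, being at most $2/(1-\gamma)$. The sum up to and including a trigger is at most $6$, and the whole sum is below $4$ if no trigger occurs. After a trigger, the conditional expected remainder is at most $\Gamma$.

Therefore $\Gamma\le6+\frac34\Gamma$, which gives $\Gamma\le24$. Adding the non-persistent rounds proves the lemma. ∎

By (F1) and Lemmas 4 and 6,

$$R_s(\bar\phi,\theta)\le\Lambda+97\quad\text{for all }s,\theta. \tag{11}$$

### Part III: Preserving the Opportunity

Fix a belief $\theta_0$ and an initial state $s$. The set $X=\{\phi:R_s(\phi,\theta_0)\le\beta\}$ is nonempty and compact in the product topology. Each $R_s(\cdot,\theta)$ is continuous. Take finitely many types $\theta_1,\dots,\theta_k$ and a prior $q$ on them.

Define $\theta_q(h)$ as the posterior average of the $\theta_l(h)$. The weight of $\theta_l$ is proportional to $q_l$ times the product of the probabilities it assigns to the opponent's actions in $h$. If all weights vanish, choose any point of the relevant set $\Theta_{s'}$. By convexity, $\theta_q$ belongs to the hypothesis set, and

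$$V^{\phi,\theta_q}(s)=\sum_lq_lV^{\phi,\theta_l}(s)\quad\text{for every }\phi.$$

Applying (1) to $(\theta_0,\theta_q)$ gives $\phi\in X$ with $V^{\phi,\theta_q}(s)\ge V^{\bar\phi,\theta_q}(s)-1$. By (11),

$$\sum_lq_lR_s(\phi,\theta_l)\le\Lambda+98.$$

A lottery over policies is equivalent to a single policy, by Kuhn's theorem [18]. So the vectors $(R_s(\phi,\theta_l))_{l=1}^k$, for $\phi\in X$, form a compact convex set. The minimax theorem gives one $\phi\in X$ with gap at most $\Lambda+98$ against all $k$ types. By compactness of $X$, one $\phi\in X$ works against all types.

The initial state is part of the history, so the policies for different $s$ combine into a single policy $\pi(\theta_0)$. ∎

## Appendix E: Proof of Theorem 4.2

Both games have a start state and an absorbing sink. Unspecified rewards are zero, and unspecified transitions lead to the sink. Player 1's action matters only at the start, so the gap from any other initial state is zero.

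**Part 1.** Add states $1,\dots,a$. State $a$ pays $1$. At a state $l<a$, the opponent's first action leads to $l+1$.

For a stationary type, let $P_l$ be the probability of reaching $a$ from $l$, ignoring discounting, and put $P_0=0$. State $l$ has value $\gamma^{a-l}P_l$. Every sequence $0\le P_1\le\dots\le P_a=1$ arises from some type. Hence the vector with entries $z_i=P_i-P_{i-1}$ ranges over all of $\mathsf P_a$, independently of the opponent's mixed action $y$ at the start.

At the start, given actions $(i,j)$, put $l=j-\mathbf 1\{i=j\}$. Move to state $l$ with probability $\gamma^l$, where state $0$ is the sink. Action $i$ then has payoff

$$\gamma^{a+1}\Big(\sum_jy_jP_j-y_iz_i\Big).$$

The first term does not depend on $i$. So the gaps are $\gamma^{a+1}$ times those of the game in Appendix C with two opponents. This gives $\delta^\star>0$ and $\delta^\star\ge(a/2)\,\omega$.

**Part 2.** Add states $(i,l)$ for $i\in[3]$ and $2\le l\le n$. At the start, the action pair $(i,i)$ leads to $(i,2)$. At $(i,l)$, the opponent's action $i$ leads to $(i,l+1)$ if $l<n$, and pays $-1$ if $l=n$.

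Against $\theta\equiv y$, action $i$ has payoff $-\gamma^{n-1}y_i^n$. Up to scaling, this is the game of Appendix C with $a=3$, restricted to profiles $(y,\dots,y)$. The restriction cannot increase $\omega$, and it retains the profiles $(e_i,\dots,e_i)$. Hence

$$\delta^\star\ge\frac{\gamma^{n-1}}3,\qquad\omega\le\gamma^{n-1}\frac{2^{n-1}}{3^n}.\qquad∎$$
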